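\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{cite,amsfonts,amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{The Bit Complexity of Federated Games and Monotone Variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
Adversarial, robust and multi-agent learning ask for an equilibrium rather than a minimizer. Their standard model is a monotone variational inequality (VI), whose operator in a federated system is an average over $K$ edge servers. Without smoothness or strong monotonicity, the number of bits needed to solve such a problem to accuracy $\eps$ in dimension $d$ has been unknown. Cutting planes use $O(Kd^2\log^2(d/\eps))$ bits, while the available lower bounds for interactive protocols at polynomial accuracy are nearly linear in $d$. We determine the answer at high accuracy, up to factors polylogarithmic in $d$ and $\log(1/\eps)$. First, we adapt stage-wise noise calibration from private asynchronous learning to quantization. The resulting multi-stage range-tracking algorithm (MRTA) deterministically solves every bounded monotone VI with $O(Kd^2\log(d/\eps))$ bits. Second, we prove that $\widetilde\Omega(Kd^2\log(1/\eps))$ bits are necessary once $\eps$ is polynomially small. This holds for bilinear zero-sum games, with shared randomness and unlimited interaction, and even when every message is broadcast to all servers at no extra cost.
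\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}
\IEEEPARstart{M}{any} learning tasks are games. Distributionally robust training, learning under fairness constraints and policy evaluation all lead to saddle-point problems, and their convex forms are monotone variational inequalities (VIs). When the data are spread over $K$ edge servers, each server knows only its own term of the operator. Communication then becomes a principal cost, and it is natural to ask how many bits are required.

Tsitsiklis and Luo \cite{TL} raised this question for convex minimization. Their approach extends to VIs: run a cutting-plane method for $O(d\log(d/\eps))$ steps, and let every server report $d$ numbers of $O(\log(d/\eps))$ bits at each step. The total of $O(Kd^2\log^2(d/\eps))$ bits leaves two questions open. Must the precision be paid for again at every step? And must \emph{every} server send $d^2$ bits? For least squares the answer to the second question is no \cite{VWW,GLP}, so one might hope for a similar saving in games.

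Our starting point is the multi-stage algorithm MAPA of Li, Yang, Ren and Zhao \cite{LYRZ}. Privacy noise is proportional to an assumed bound on the gradient. MAPA uses its convergence analysis to supply a smaller bound for each new stage, so that the noise shrinks as training proceeds. Quantization noise is also proportional to an assumed range. We apply the same principle to it, and obtain the \underline{m}ulti-stage \underline{r}ange-\underline{t}racking \underline{a}lgorithm (MRTA). We make two contributions.

\begin{enumerate}
\item MRTA solves every bounded monotone VI with $O(Kd^2\log(d/\eps))$ bits, counting both uplink and downlink (Theorem \ref{thm:upper}). It is deterministic, needs no continuity of the operators, and loses no factor of $\log K$. On average, a server is contacted $O(\sqrt d\log(d/\eps))$ times.
\item For $\eps\le(Kd)^{-200}$ and $L=\log(1/\eps)$, every randomized protocol needs
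\[
\Omega\Big(KdL+\frac{Kd^2L}{\log^2d\,\log(dL)}\Big)
\]
bits, even for bilinear games and even with free broadcast (Theorem \ref{thm:lower}). Thus MRTA is nearly optimal in all three parameters jointly, and it is optimal up to a constant in each fixed dimension $d\ge2$.
\end{enumerate}

Section \ref{sec:related} discusses earlier work. Section \ref{sec:model} defines the problem, and Section \ref{sec:barrier} collects the facts about barriers that we need. Section \ref{sec:alg} develops MRTA, Section \ref{sec:lower} proves the lower bound, and Section \ref{sec:end} concludes. Longer proofs are in the appendix.

\section{Related Work}\label{sec:related}
For minimization by two parties, \cite{TL} proves an $\Omega(d\log(1/\eps))$ lower bound and an $O(d^2\log(1/\eps)\log(d/\eps))$ upper bound. It also uses a shrinking quantizer for smooth strongly convex functions. For many parties with point-to-point links, \cite{AK} proves a lower bound of order $Kd$ times a logarithm. In the broadcast model, \cite{GLP} minimizes nonsmooth sums with $O(Kd^2\log(Kd/\eps))$ \emph{words}, assuming that subgradient entries fit in a word.

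Quadratic lower bounds are known in other settings. The bound in \cite{DKS} is for one-way protocols. The bound in \cite{VWW} concerns exact solutions of linear systems. The $\Omega(Kd^2)$ bound in \cite{LLW} concerns point-to-point links and relative-error regression, which demands an exact solution of a consistent system. None of these covers interactive protocols at inverse-polynomial accuracy.

For VIs and saddle problems, \cite{BRD} develops compressed first-order methods, and \cite{LRS,OMG} study rounds and transmitted scalars. These guarantees depend on smoothness constants. To our knowledge, quantized cutting planes with accuracy certificates \cite{NOR} gave the best deterministic high-accuracy bound for general monotone operators.

Several of our tools are borrowed. The upper bound uses Fitzpatrick's convex representation of monotone operators \cite{Fitz} and the canonical barrier \cite{Hil,Fox}. It also uses lazy block updates as in robust interior-point methods \cite{LSZ}, compressed Hessian corrections as in \cite{FedNL}, and the potential function of \cite{BN}. The lower bound rests on two sharp inequalities of Beckner \cite{Beck}. Perturbing the correlation between inputs goes back to Gap-Hamming lower bounds \cite{CR}; we make that correlation imaginary. Fourier decay of low-rank matrices appears over finite fields in \cite{SW}. Our factor of $K$ parallels the use of the entropy power inequality in distributed source coding \cite{Ooh}.

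\section{System Models and Problem Statement}\label{sec:model}
\subsection{Variational Inequality based Learning}
Edge server $k$ holds an operator $F_k:\X\to\R^d$, and $F=\frac1K\sum_{k=1}^KF_k$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. Logarithms are natural unless marked otherwise.

\begin{assumption}\label{as:vi} Conditions on the problem.
\begin{itemize}
\item (Domain) $\X$ is a public, nonempty, compact convex subset of the unit ball.
\item (Monotonicity) $\ip{F_k(x)-F_k(u)}{x-u}\ge0$ for all $x,u\in\X$.
\item (Boundedness) $\|F_k(x)\|\le1$ for all $x\in\X$.
\end{itemize}
\end{assumption}

\begin{definition}
A point $x\in\X$ is an $\eps$-solution if $\Gap(x):=\sup_{u\in\X}\ip{F(u)}{x-u}\le\eps$.
\end{definition}

In a \emph{bilinear game}, $x=(v,w)$, the payoffs are $f_k(v,w)=\ip{w}{A_kv-b_k}$, and $F_k=(\nabla_vf_k,-\nabla_wf_k)$.

\subsection{Communication Models}
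We consider two models.
\begin{itemize}
\item (Star) A Cloud server with no input polls the edge servers over private links and produces the output. Every bit in either direction is counted.
\item (Broadcast) Every bit is seen by all servers and is counted once. The transcript and the shared coins determine the next speaker and the output.
\end{itemize}
Cost is the worst-case number of bits. As usual, local computation is free and messages are measurable functions of the inputs. A randomized protocol must succeed with probability at least $2/3$ on every input. A broadcast protocol can simulate a star protocol at no extra cost. We prove the upper bound for deterministic star protocols and the lower bound for randomized broadcast protocols, so both hold in all four settings.

\section{Self-Concordant Barriers}\label{sec:barrier}
For a smooth function $B$ with Hessian $H(z)\succ0$, write $\|h\|_z=(h^\top H(z)h)^{1/2}$.

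\begin{lemma}\label{lem:barrier}
Every nonempty bounded open convex set $\Omega\subset\R^{\nu-1}$ carries a smooth function $B$ with $H\succ0$ such that, for all $z\in\Omega$, $u\in\overline\Omega$ and $h$:
\begin{itemize}
\item[(a)] if $\|h\|_z\le t<1$, then $z+h\in\Omega$ and $(1-t)^2H(z)\preceq H(z+h)\preceq(1-t)^{-2}H(z)$;
\item[(b)] $\nabla B(z)^\top H(z)^{-1}\nabla B(z)\le\nu$;
\item[(c)] $\ip{\nabla B(z)}{u-z}+\|u-z\|_z\le2\nu+2$;
\item[(d)] $\|H(z)^{-1/2}\,DH(z)[h]\,H(z)^{-1/2}\|\le2\|h\|_z$.
\end{itemize}
\end{lemma}
\begin{proof} See Appendix \ref{ap:barrier}. \end{proof}

Property (d), which is in the Frobenius norm, is called strong self-concordance \cite{LLV}. It will limit the cost of keeping the quantization ranges up to date.

\section{Multi-Stage Range-Tracking Algorithm}\label{sec:alg}
\subsection{Basic Idea}
The cutting-plane baseline quantizes over a fixed range, so each number costs about $\log(1/\eps)$ bits. A constant number of bits would suffice if the analysis certified a range comparable to the tolerable error. A scalar bound, as used in MAPA, cannot do this here. The values $F_k(x)$ may jump arbitrarily close to the solution, and different directions converge at different speeds.

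We therefore let each server report the gradient of a barrier built from its operator. The range is an ellipsoid given by the Hessian of that barrier. Each server has its own sequence of stages. During a stage the Cloud uses a stale report, and the stage ends when the iterate has moved a fixed distance in that server's norm. The analysis of one stage certifies the range for the next.

\subsection{Convex Reformulation}
For $x,g\in\R^d$, define the convex function
\[
\psi_k(x,g)=\sup_{u\in\X}\big[\ip gu+\ip{F_k(u)}{x-u}\big]+\dist(x,\X).
\]
The supremum is the Fitzpatrick function of $F_k$. Let $\Pi_\X$ be the projection onto $\X$.

\begin{lemma}\label{lem:lift}
If $\sum_kg_k=0$, then $\Gap(\Pi_\X x)\le\frac1K\sum_k\psi_k(x,g_k)$. Moreover, there are $x^*\in\X$ and $g_k^*$ with $\|g_k^*\|\le2$, $\sum_kg_k^*=0$ and $\sum_k\psi_k(x^*,g_k^*)\le0$.
\end{lemma}
\begin{proof}
We have $\ip{F_k(u)}{\Pi_\X x-u}\le\ip{F_k(u)}{x-u}+\dist(x,\X)$. Add $\ip{g_k}u$ and average over $k$ to obtain the first claim.

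Let $G_k(x)$ be the set of $h$ with $\|h\|\le1$ and $\ip{F_k(u)-h}{u-x}\ge0$ for all $u\in\X$. It is convex, contains $F_k(x)$, and has a closed graph. Put $\bar h=\frac1K\sum_kh_k$. By Kakutani's theorem, the map
\[
(x,h_1,\dots,h_K)\mapsto\operatorname*{argmin}_{u\in\X}\ip{\bar h}u\times\prod_kG_k(x)
\]
has a fixed point $(x^*,h_1,\dots,h_K)$. With $g_k^*=h_k-\bar h$, every $u\in\X$ satisfies
\[
\ip{F_k(u)}{x^*-u}\le\ip{h_k}{x^*-u}\le\ip{g_k^*}{x^*-u}.
\]
Hence $\psi_k(x^*,g_k^*)\le\ip{g_k^*}{x^*}$, and these bounds sum to zero.
\end{proof}

Set $\nu=2d+2$. Server $k$ takes the barrier $B_k$ of Lemma \ref{lem:barrier} on
\[
\Omega_k=\{(x,g,y):\ \|x\|<1,\ \|g\|<2,\ \psi_k(x,g)<y<8\}.
\]
Here $-4\le\psi_k\le6$. So $\Omega_k$ has diameter below $13$ and contains the open unit ball around $z^0=(0,0,7)$. Property (a), and property (c) applied to $u=z^0\pm h$, give
\begin{equation}\label{eq:round}
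H_k(z)\succeq13^{-2}I\quad(z\in\Omega_k),\qquad H_k(z^0)\preceq(2\nu+2)^2I.
\end{equation}
Let $\mathcal L$ be the subspace of tuples $\mathbf z=(z_k)_k=((x,g_k,y_k))_k$ with a common $x$ and $\sum_kg_k=0$. Define $\mathbf e$ by $\ip{\mathbf e}{\mathbf z}=\sum_ky_k$. The task is to minimize $\ip{\mathbf e}{\mathbf z}$ over $\mathcal L\cap\prod_k\Omega_k$.

\subsection{Adaptive Range Estimation}
Fix one server, omit its index, and let $r=1/100$. The server and the Cloud share a \emph{report} $(\bar z,\bar g,\bar H)$. It defines the norms $|h|=(h^\top\bar Hh)^{1/2}$ and $|g|_*=(g^\top\bar H^{-1}g)^{1/2}$. The Cloud also stores a point $a$ and a vector $b$. We call the stage \emph{valid} if $\bar z\in\Omega$ and
\begin{equation}\label{eq:valid}
\begin{gathered}
(1-r)\bar H\preceq H(\bar z)\preceq(1+r)\bar H,\qquad |\bar g-\nabla B(\bar z)|_*\le r^2,\\
|a-\bar z|\le2r^2,\qquad|\bar g-b|_*\le r/2.
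\end{gathered}
\end{equation}
During the stage, the Cloud replaces $\nabla B$ by the model
\begin{equation}\label{eq:model}
m(z)=b+\bar H(z-a)+\frac{|z-a|}{r}\,(\bar g-b).
\end{equation}
The last term removes the error inherited from the previous stage, in proportion to the distance traveled. As a result, a new report never makes the iterate jump, and the permitted error does not depend on $K$.

\emph{Reshaping the range.} Fix a $1/4$-net of the unit sphere with at most $9^\nu$ points. To fit $\bar H$ to a matrix $H$, the server looks for a net point $v$ at which $q=v^\top\bar H^{-1/2}H\bar H^{-1/2}v$ has $|q-1|>r/2$. It sends $v$ and the sign of $q-1$, and both sides update
\begin{equation}\label{eq:reshape}
\bar H^{-1}\leftarrow\bar H^{-1/2}(I+\alpha vv^\top)\bar H^{-1/2},\qquad\alpha=-\tfrac r4\operatorname{sign}(q-1).
\end{equation}
This repeats until no such $v$ remains. The operator norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on the net. So the procedure ends with $(1-r)\bar H\preceq H\preceq(1+r)\bar H$. Each correction costs $O(d)$ bits.

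\emph{Starting a new stage.} When the iterate reaches $|z-a|=r$, the following \emph{refresh} takes place. Steps 1 and 2 use the old norms.
\begin{enumerate}
\item The Cloud sends $\bar z^+$, the point nearest to $z$ in an $r^2$-net of $\{u:|u-\bar z|\le2r\}$.
\item The server sends $\bar g^+$, the point nearest to $\nabla B(\bar z^+)$ in an $(r^2/2)$-net of $\{g:|g-\bar g|_*\le2r\}$.
\item The server fits $\bar H$ to $H(\bar z^+)$, producing $\bar H^+$.
\item The Cloud sets $a^+=z$ and $b^+=m(z)$, using the old model.
\end{enumerate}
Both nets have $2^{O(d)}$ points. The next lemma shows that these ranges are large enough and that reshaping is cheap.

\begin{lemma}\label{lem:stage}
In a valid stage the following hold.
\begin{itemize}
\item[(i)] $\ip{m(z)-m(z')}{z-z'}\ge\frac12|z-z'|^2$ for all $z,z'$.
\item[(ii)] If $|z-a|\le r$, then $z\in\Omega$, $H(z)\succeq\bar H/2$, $|m(z)-\nabla B(z)|_*\le r$ and $|m(z)|_*\le2\sqrt\nu$.
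\item[(iii)] A refresh produces a valid stage.
\item[(iv)] Let $\Phi=\tr(\bar H^{-1}H)-\log\det(\bar H^{-1}H)-(\nu-1)\ge0$. Replacing $H=H(\bar z)$ by $H(\bar z^+)$ raises $\Phi$ by at most $25r^2\sqrt\nu$.
\end{itemize}
For any $H,\bar H\succ0$, a correction \eqref{eq:reshape} lowers $\Phi$ by at least $r^2/16$.
\end{lemma}
\begin{proof} See Appendix \ref{ap:stage}. \end{proof}

\subsection{The Algorithm (MRTA)}
Write $\mathbf m(\mathbf z)=(m_k(z_k))_k$. This map is Lipschitz and, by Lemma \ref{lem:stage}(i), strongly monotone. So for every $\mathbf c$ there is exactly one solution of
\begin{equation}\label{eq:path}
\mathbf z\in\mathcal L,\qquad\mathbf m(\mathbf z)+\mathbf c\perp\mathcal L.
\end{equation}
The Cloud follows this solution as $\mathbf c$ moves, which requires no communication. Let $\mathbf c^0=(-\bar g_k)_k$ be formed from the initial reports, and put $t_0=1/(50\nu)$ and $t_1=(2\nu+2)/\eps$. The path of $\mathbf c$ has three parts.
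\begin{itemize}
\item First, $\mathbf c$ decays from $\mathbf c^0$ to $t_0\mathbf c^0$, with $\dot{\mathbf c}=-\mathbf c$.
\item Next, it moves linearly to $t_0\mathbf e$ in unit time.
\item Finally, it grows to $t_1\mathbf e$, with $\dot{\mathbf c}=\mathbf c$.
\end{itemize}
For $\eps\le1/2$, the total duration is $U=O(\log(d/\eps))$.

\begin{algorithm}
\caption{Multi-Stage Range-Tracking Algorithm (MRTA)}
\tcp{Edge server $k$}
Set $\bar z_k=z^0$ and $\bar H_k=(2\nu+2)^2I$, and fit $\bar H_k$ to $H_k(z^0)$\;
Send $\bar g_k$, the point nearest to $\nabla B_k(z^0)$ in an $r^2$-net of $\{g:|g|_*\le2\sqrt\nu\}$\;
Whenever polled, perform steps 2 and 3 of the refresh\;
\tcp{Cloud server}
Set $a_k=z^0$ and $b_k=\bar g_k$ for all $k$, and set $\mathbf c=\mathbf c^0$\;
\While{$\mathbf c$ has not reached the end of its path}{
Advance $\mathbf c$ and the solution of \eqref{eq:path} until some $|z_k-a_k|=r$ or the path ends\;
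Refresh each such server, and keep all other reports\;}
\Return $\Pi_\X x$, where $x$ is the common component of $\mathbf z$.
\end{algorithm}

\begin{theorem}\label{thm:upper}
Under Assumption \ref{as:vi} and for $\eps\le1/2$, MRTA returns an $\eps$-solution. It performs $O(K\sqrt d\log(d/\eps))$ refreshes and exchanges $O(Kd^2\log(d/\eps))$ bits.
\end{theorem}
\begin{proof} See Appendix \ref{ap:upper}. \end{proof}

\begin{remark}
The same bound holds for objective and duality gaps. Suppose that $F$ selects subgradients of a Lipschitz convex function $f$, and let $x$ be an $\eps$-solution. For $u\in\X$,
\[
f(x)-f(u)=\int_0^1\ip{F(x+t(u-x))}{x-u}\,dt\le\int_0^1\min\{2,\eps/t\}\,dt=\eps\big(1+\log(2/\eps)\big).
\]
For a convex-concave payoff, apply this to each player in turn. In particular, the second logarithm in the upper bound of \cite{TL} is unnecessary.
\end{remark}

\section{Lower Bound for Arbitrary Protocols}\label{sec:lower}
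\subsection{Basic Idea}
The servers receive Gaussian matrices, conditioned on their sum being a low-rank matrix plus much smaller Gaussian noise. We study the expected output of a protocol as a function of the variance $s$ of that noise. For a cheap protocol, this function varies slowly. A game solver, however, can estimate the eigenvalue density of the noise at a point, and that density oscillates rapidly in $s$.

The notation of this section is independent of Section \ref{sec:alg}. We assume that $K$ is even until Theorem \ref{thm:lower}. On a Euclidean space of dimension $N$, let $\gamma_s(M)=(2\pi s)^{-N/2}e^{-\|M\|^2/(2s)}$ for complex $s$ with $\re s>0$.

\subsection{From Many Servers to Two Halves}
Let the inputs $M_1,\dots,M_K\in\R^N$ be independent with density $\gamma_{2/K}$. A deterministic $C$-bit broadcast protocol partitions the input space into at most $2^C$ product sets $\prod_kA_{\sigma,k}$, one for each transcript $\sigma$. Let $\phi_\sigma$ be the convolution of the functions $\gamma_{2/K}1_{A_{\sigma,k}}$ over $k\le K/2$, and let $\phi'_\sigma$ be their convolution over $k>K/2$. The sum of all inputs has density $\gamma_2$, so
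\begin{equation}\label{eq:cond}
\frac{(\phi_\sigma*\phi'_\sigma)(M)}{\gamma_2(0)}=e^{-\|M\|^2/4}\,\Pr\Big[\sigma\Bigm|\sum_kM_k=M\Big].
\end{equation}

\begin{lemma}\label{lem:young}
$\sum_\sigma\|\phi_\sigma\|_{L^2}\|\phi'_\sigma\|_{L^2}\le\gamma_2(0)\,2^{C/K}$.
\end{lemma}
\begin{proof}
Let $1/q=1-1/K$. The sharp Young inequality \cite{Beck} says that the ratio $\|f_1*\dots*f_{K/2}\|_{L^2}/\prod_k\|f_k\|_{L^q}$ is maximized when all the $f_k$ equal a common Gaussian. Let $\mu$ be the probability measure proportional to $\gamma_{2/K}^q$. Then
\[
\|\phi_\sigma\|_{L^2}\le\|\gamma_1\|_{L^2}\prod_{k\le K/2}\mu(A_{\sigma,k})^{1/q},
\]
and likewise for $\phi'_\sigma$. The numbers $\mu_\sigma=\prod_{k\le K}\mu(A_{\sigma,k})$ sum to one, so concavity gives $\sum_\sigma\mu_\sigma^{1-1/K}\le2^{C/K}$. Finally, $\|\gamma_1\|_{L^2}^2=\gamma_2(0)$.
\end{proof}

\subsection{Smoothness of the Expected Output}
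Now let the inputs be Hermitian $3n\times3n$ matrices with $\ip AB=\tr(AB)$, so that $N=9n^2$. Let $\Xi=\Xi_1+\Xi_2$, where the $\Xi_i$ are independent and each is a sum of $n$ independent terms $gg^\dagger$, with $g$ a standard complex Gaussian vector. Fix $\lambda\ge10^4$ and $\theta=\lambda^{-2}$. For a possibly randomized protocol with real output $o$, where $|o|\le o_{\max}$, define
\[
P(M)=e^{-\|M\|^2/4}\,\E\Big[o\Bigm|\sum_kM_k=M\Big],\qquad
p(s)=\E_\Xi\int P\big(\theta(\lambda\Xi+H)\big)\gamma_s(H)\,dH.
\]
Since $P$ is bounded, $p$ is analytic on $\re s>0$.

\begin{lemma}\label{lem:smooth}
There is an absolute constant $c_1$ with the following property. If the protocol uses $C\le\frac14Knj\log_2\lambda$ bits for an integer $1\le j\le n$, then
\[
|p(s)|\le o_{\max}\exp\big(c_1(\im s)^2\,nj\log(n\log\lambda)\big)\qquad(\re s\ge4,\ |\im s|\le2).
\]
\end{lemma}
\begin{proof} See Appendix \ref{ap:smooth}. \end{proof}

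\subsection{Hard Games}
Let $\X$ be the product of two balls of radius $1/2$, in dimensions $\lfloor d/2\rfloor$ and $\lceil d/2\rceil$. Our payoffs ignore any surplus coordinates. Suppose that the average payoff is $\ip w{A(v-v^*)}/\Lambda$ with $\|v^*\|\le1/2$. Taking $u=(v^*,w')$ in the gap and maximizing over $w'$ gives
\begin{equation}\label{eq:res}
\Gap(v,w)\ge\|A(v-v^*)\|/(2\Lambda).
\end{equation}

Assume $\eps\le(Kd)^{-200}$, and set
\[
n=\lfloor d/12\rfloor,\quad\lambda=\eps^{-1/4},\quad\tau=n^{-16},\quad\zeta=3\sqrt n+i\tau,\quad\Lambda=2Kn^{20}.
\]
View $v,w$ as vectors in $\mathbb C^{3n}$. If $\|KM_k\|\le Kn^{20}$, server $k$ uses the payoff
\begin{equation}\label{eq:game}
f_k(v,w)=\Lambda^{-1}\re\,w^\dagger\big[(KM_k-\theta\zeta I)v-\tfrac12\theta\tau e_1\big].
\end{equation}
Otherwise it uses zero. Assumption \ref{as:vi} holds in both cases.

Given a solver that returns $2\eps$-solutions, run it $O(\log n)$ times and let $o$ be the median of the values $2\tau^{-1}\im v_1$. One run suffices for a deterministic solver. In both cases $|o|\le n^{16}$. Let $\varrho$ be the mean eigenvalue density, of total mass $n$, of an $n\times n$ Hermitian matrix with density $\gamma_1$.

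\begin{lemma}\label{lem:stat}
For this protocol, uniformly over real $s\in[7,11]$,
\[
3n\,p(s)=\pi s^{-1/2}\varrho\big(3\sqrt{n/s}\big)+O(n^{-6}).
\]
\end{lemma}
\begin{proof} See Appendix \ref{ap:stat}. \end{proof}

\begin{lemma}\label{lem:osc}
Let $n$ be large and $\ell=100\log n/\sqrt n$. No real polynomial of degree at most $37\log n$ is within $n^{-5}$ of $\varrho$ throughout $[\sqrt n-\ell,\sqrt n+\ell]$.
\end{lemma}
\begin{proof} See Appendix \ref{ap:osc}. \end{proof}

\begin{theorem}\label{thm:lower}
Let $K,d\ge2$, $\eps\le(Kd)^{-200}$ and $L=\log(1/\eps)$. Every randomized broadcast protocol that finds $\eps$-solutions of all bilinear games on $\X$ satisfying Assumption \ref{as:vi} uses
\[
\Omega\Big(KdL+\frac{Kd^2L}{\log^2d\,\log(dL)}\Big)
\]
bits. For deterministic protocols, $\log^2d$ can be replaced by $\log d$.
\end{theorem}
\begin{proof}
If $K$ is odd, give the last server the zero operator. It therefore suffices to treat even $K$ and accuracy $2\eps$. The bound $\Omega(KdL)$ is proved in Appendix \ref{ap:simple}.

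Let $j=\lfloor c_2n/(\log n\log(n\log\lambda))\rfloor$ for a small absolute constant $c_2$. If $n$ is bounded or $j=0$, the second term is $O(KdL)$ and we are done. Otherwise, suppose that the protocol computing $o$ uses at most $\frac14Knj\log_2\lambda$ bits. Put
\[
R(x)=\frac{9n^{3/2}}{\pi x}\,p\Big(\frac{9n}{x^2}\Big).
\]
On the complex disc $|x-\sqrt n|\le2\ell$, we have $|9n/x^2-9|\le4200\log n/n$. If $c_2\le1/(4200^2c_1)$, Lemma \ref{lem:smooth} gives $|p|\le n^{17}$ there, and hence $|R|\le n^{19}$.

By Cauchy's estimates, the Taylor polynomial of $R$ at $\sqrt n$ of degree $\lceil25\log_2n\rceil\le37\log n$ is within $n^{-6}$ of $R$ for $|x-\sqrt n|\le\ell$. Its coefficients are real. By Lemma \ref{lem:stat}, $R=\varrho+O(n^{-6})$ at the real points of this range. This contradicts Lemma \ref{lem:osc}.

Computing $o$ therefore costs more than $\frac14Knj\log_2\lambda=\Omega\big(Kd^2L/(\log d\log(dL))\big)$ bits. Divide by the number of runs.
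\end{proof}

\begin{remark}
At polynomial accuracy and conditioning, and with logarithmic word length, least squares with rows split among the servers takes $\widetilde O(Kd+d^2)$ bits \cite[Theorem 1.8]{GLP}. Bilinear games also have affine operators, yet Theorem \ref{thm:lower} shows that they cost more by a factor of $\widetilde\Omega(\min\{K,d\})$.
\end{remark}

\section{Conclusion}\label{sec:end}
At high accuracy, monotone VIs and bilinear games shared among $K$ servers have bit complexity $\widetilde\Theta(Kd^2\log(1/\eps))$. Randomization and broadcast can save only factors polylogarithmic in $d$ and $\log(1/\eps)$. The upper bound comes from calibrating quantization noise, stage by stage, to a range certified by the analysis.

Three limitations remain. The two bounds differ by a factor of $O(\log^2d\,\log(d\log(1/\eps)))$. The lower bound requires $\eps\le(Kd)^{-200}$, an exponent we have not optimized. Finally, MRTA controls communication only: it waits for each polled server, and we do not claim that its barriers can be evaluated efficiently.

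\appendices
\section{Proof of Theorems}

\subsection{Proof of Lemma \ref{lem:barrier}}\label{ap:barrier}
We use \cite[Theorems 1.3--1.5]{Fox}, which build on work of Cheng, Yau and Calabi. Every proper open convex cone in $\R^\nu$ carries a smooth convex function $\Psi$ with $\det\nabla^2\Psi=e^{2\Psi}$. This function is a logarithmically homogeneous self-concordant barrier with parameter $\nu$, and the metric $\nabla^2\Psi$ has nonpositive Ricci curvature.

Take the cone over $\Omega\times\{1\}$ and set $B(z)=\Psi(z,1)$. This is a self-concordant barrier with parameter $\nu$, which gives (a) and (b) \cite[Chapter 4]{Nes}.

For (c), let $h=u-z$, $t=\|h\|_z$ and $z'=z+h/2$. The standard inequalities for such barriers \cite[Theorems 4.1.7 and 4.2.4]{Nes} give
\[
\ip{\nabla B(z')}h\le2\nu,\qquad\ip{\nabla B(z')-\nabla B(z)}h\ge\frac{t^2}{2+t}\ge t-2.
\]
Subtracting proves (c).

For (d), choose linear coordinates in which $\nabla^2\Psi(x)=I$ at the point $x$ under consideration. The Ricci tensor of a Hessian metric is then
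\[
\mathrm{Ric}_{ij}=\tfrac14\sum_{a,b}\big(\Psi_{iab}\Psi_{jab}-\Psi_{ija}\Psi_{abb}\big).
\]
Differentiating $\log\det\nabla^2\Psi=2\Psi$ gives $\sum_b\Psi_{abb}=2\Psi_a$. Logarithmic homogeneity gives $\Psi_a=-x_a$ and $\sum_a\Psi_{ija}x_a=-2\delta_{ij}$. Hence $\mathrm{Ric}\preceq0$ says that $\sum_{a,b}(\sum_i\Psi_{iab}h_i)^2\le4\|h\|^2$. Restricting a bilinear form to a subspace cannot increase its Frobenius norm, so (d) follows. \qed

\subsection{Proof of Lemma \ref{lem:stage}}\label{ap:stage}
The last term of \eqref{eq:model} is $\frac12$-Lipschitz from $|\cdot|$ to $|\cdot|_*$. This proves (i).

If $|u-\bar z|\le2r$, then $\|u-\bar z\|_{\bar z}\le2.01r$. By Lemma \ref{lem:barrier}(a), $u\in\Omega$ and
\begin{equation}\label{eq:hess}
(1-6r)\bar H\preceq H(u)\preceq(1+6r)\bar H.
\end{equation}
Integrating from $\bar z$ to $u$ and using \eqref{eq:valid}, we obtain
\begin{equation}\label{eq:grad}
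|\nabla B(u)-\bar g-\bar H(u-a)|_*\le12r^2+r^2+2r^2=15r^2.
\end{equation}
If $|z-a|\le r$, then $|z-\bar z|\le2r$ and
\[
m(z)=\bar g+\bar H(z-a)-\big(1-|z-a|/r\big)(\bar g-b).
\]
So $|m(z)-\nabla B(z)|_*\le15r^2+r/2\le r$. Also $|\nabla B(z)|_*\le\sqrt{(1+6r)\nu}$ by Lemma \ref{lem:barrier}(b). This proves (ii).

At a refresh, $m(z)=\bar g+\bar H(z-a)$ and $|\bar z^+-z|\le r^2$. Equation \eqref{eq:grad} at $\bar z^+$ gives
\[
|\nabla B(\bar z^+)-m(z)|_*\le16r^2,\qquad|\nabla B(\bar z^+)-\bar g|_*\le r+16r^2\le2r.
\]
Thus the new gradient lies in the quantizer's range, and $|\bar g^+-\nabla B(\bar z^+)|_*\le r^2/2$. By \eqref{eq:hess}, the old and new norms agree within a factor of two. In the new norms, the last three quantities in \eqref{eq:valid} are therefore at most $r^2$, $2r^2$ and $33r^2\le r/2$. This proves (iii).

Let $h=\bar z^+-\bar z$. At a point $u$ of the segment from $\bar z$ to $\bar z^+$, with $H=H(u)$, the derivative of $\Phi$ is
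\[
\tr\big[(H^{1/2}\bar H^{-1}H^{1/2}-I)\,H^{-1/2}DH[h]H^{-1/2}\big]\le6r\sqrt\nu\cdot2\|h\|_u\le25r^2\sqrt\nu.
\]
Here we used \eqref{eq:hess} and Lemma \ref{lem:barrier}(d). This proves (iv). Finally, a correction changes $\Phi$ by
\[
\alpha q-\log(1+\alpha)\le\alpha(q-1)+\alpha^2\le-r^2/16.\qquad\qed
\]

\subsection{Proof of Theorem \ref{thm:upper}}\label{ap:upper}
\emph{Initialization.} By \eqref{eq:round}, each potential starts at $O(\nu\log\nu)$. So the first fit takes $O(\nu\log\nu)$ corrections. By Lemma \ref{lem:barrier}(b), the first gradient lies in its stated range, and sending it takes $O(\nu\log\nu)$ bits. All initial stages are valid, and $(z^0,\dots,z^0)$ solves \eqref{eq:path} for $\mathbf c^0$.

A refresh leaves the value $m_k(z_k)$ unchanged. Hence the iterate is continuous, always satisfies $|z_k-a_k|\le r$, and all stages remain valid.

\emph{Number of refreshes.} Write $|\mathbf h|^2=\sum_k|h_k|^2$, with each block in its current norm. Between refreshes, Lemma \ref{lem:stage}(i) and \eqref{eq:path} show that $\mathbf z$ is Lipschitz in time and that, almost everywhere,
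\[
\tfrac12|\dot{\mathbf z}|^2\le-\ip{\dot{\mathbf c}}{\dot{\mathbf z}}.
\]
On the first and third parts of the path, $\dot{\mathbf z}\in\mathcal L$ and Lemma \ref{lem:stage}(ii) give
\[
|\ip{\dot{\mathbf c}}{\dot{\mathbf z}}|=|\ip{\mathbf m(\mathbf z)}{\dot{\mathbf z}}|\le2\sqrt{K\nu}\,|\dot{\mathbf z}|.
\]
For the second part, \eqref{eq:round} gives $\|c_k^0\|\le6\nu^{3/2}$ and $|\cdot|_*\le14\|\cdot\|$. So $|\dot c_k|_*\le14t_0(1+6\nu^{3/2})\le2\sqrt\nu$, and the same bound holds. Therefore
\[
\sum_k|\dot z_k|\le\sqrt K\,|\dot{\mathbf z}|\le4K\sqrt\nu.
\]
A block travels at least $r$ during each of its completed stages. So there are at most $J=4K\sqrt\nu\,U/r$ refreshes, and the algorithm terminates.

\emph{Number of bits.} By Lemma \ref{lem:stage}, there are at most $O(K\nu\log\nu)+400\sqrt\nu\,J$ corrections in total. Each correction, and the rest of each refresh, costs $O(\nu)$ bits. The total is $O(Kd^2\log(d/\eps))$.

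\emph{Accuracy.} Let $z_k^*=(x^*,g_k^*,\psi_k(x^*,g_k^*))\in\overline\Omega_k$, as in Lemma \ref{lem:lift}. Then $\mathbf z^*\in\mathcal L$ and $\ip{\mathbf e}{\mathbf z^*}\le0$. At termination, \eqref{eq:path}, Lemma \ref{lem:stage}(ii) and Lemma \ref{lem:barrier}(c) give
\[
t_1\sum_ky_k\le\ip{\mathbf m(\mathbf z)}{\mathbf z^*-\mathbf z}\le\sum_k\big[\ip{\nabla B_k(z_k)}{z_k^*-z_k}+\|z_k^*-z_k\|_{z_k}\big]\le K(2\nu+2).
\]
Since $\psi_k(x,g_k)<y_k$, Lemma \ref{lem:lift} yields $\Gap(\Pi_\X x)\le\eps$. \qed

\subsection{Proof of Lemma \ref{lem:smooth}}\label{ap:smooth}
By averaging over the coins, we may assume that the protocol is deterministic. In this proof, $\|\cdot\|_q$ is the norm of $L^q(\gamma_1)$, while $\|\cdot\|_{L^2}$ refers to Lebesgue measure. Write $s=2\alpha+2+2i\eta$ with $\alpha\ge1$ and $|\eta|\le1$, and let $D=nj$.

\emph{Step 1: a nonnegative factorization.} Let $X',Y'$ be independent with density $\gamma_1$. For $\omega=(\sigma,Z)$ with $Z\in\R^N$, define
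\begin{align*}
a_\omega(X)&=\E\,\phi_\sigma\big(Z+\theta(\lambda\Xi_1+\sqrt\alpha X'+X)\big),\\
b_\omega(Y)&=\E\,\phi'_\sigma\big(-Z+\theta(\lambda\Xi_2+\sqrt\alpha Y'+Y)\big).
\end{align*}
Let $\int d\omega$ denote $\gamma_2(0)^{-1}\sum_\sigma\int dZ$. Integrating over $Z$ produces $\phi_\sigma*\phi'_\sigma$, so \eqref{eq:cond} gives, for all $X,Y$,
\begin{align}
\int a_\omega(X)b_\omega(Y)\,d\omega&\le1,\label{eq:part}\\
\int o_\sigma\,a_\omega(X)b_\omega(Y)\,d\omega&=\E\,P\big(\theta(\lambda\Xi+\sqrt\alpha(X'+Y')+X+Y)\big).\label{eq:out}
\end{align}

\emph{Step 2: a small approximating space.} Put $e_S(X)=e^{i\ip SX}$. The characteristic function of $\lambda\Xi_1+\sqrt\alpha X'$ is
\[
\chi(S)=\det(I-i\lambda S)^{-n}e^{-\alpha\|S\|^2/2}.
\]
We construct a subspace $V\subset L^2(\gamma_1)$ such that
\begin{equation}\label{eq:space}
\log\dim V=O\big(D\log(n\log\lambda)\big),\qquad\sup_S|\chi(S)|\dist(e_S,V)\le\delta:=3\lambda^{-D/4}.
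\end{equation}
Let $T_l(t)=\sum_{h<l}(it)^h/h!$ and $D'=\lceil256D\log\lambda\rceil$. Define $V$ as the span of the functions $T_{D'}(\ip{S_1}X)\,Q(X)$, where $S_1$ has rank at most $j$ and $Q$ is a polynomial of degree below $D$.

To count dimensions, write $\ip{S_1}X=\re\tr(U_1U_2^\dagger X)$ with $U_1,U_2\in\mathbb C^{3n\times j}$. Then $T_{D'}(\ip{S_1}X)$ is a polynomial in $12D$ real parameters, of degree below $D'$ in each, whose coefficients are fixed functions of $X$. Hence $\dim V\le(D')^{12D}(N+1)^D$, as required.

Suppose that $\|S\|^2>D\log\lambda$, or that more than $j$ eigenvalues of $S$ exceed $\lambda^{-1/2}$ in modulus. Then $|\chi(S)|\le\lambda^{-D/2}$, which suffices because $\|e_S\|_2=1$. In the remaining case $S=S_1+S_2$, where $S_1$ has rank at most $j$, $\|S_1\|^2\le D\log\lambda$ and $\|S_2\|^2\le3n/\lambda$. We have $|e^{it}-T_l(t)|\le|t|^l/l!$, and Gaussian moment bounds give
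\[
\big\||\ip SX|^l/l!\big\|_4\le\big(2e\|S\|/\sqrt l\big)^l.
\]
So the remainders $E_1=|e_{S_1}-T_{D'}(\ip{S_1}\cdot)|$ and $E_2=|e_{S_2}-T_D(\ip{S_2}\cdot)|$ satisfy
\[
\|E_1\|_4\le e^{-D'}\le\lambda^{-D/4},\qquad\|E_2\|_4\le\big(2e\sqrt{3/\lambda}\big)^D\le\lambda^{-D/4}.
\]
The product of the two Taylor polynomials lies in $V$ and differs from $e_S$ by at most $E_1+E_2+E_1E_2$. This proves \eqref{eq:space}.

\emph{Step 3: the total size of the factors.} Let $\Pi$ be the orthogonal projection onto $V$. The $L^2(\gamma_1)$-valued map $Z\mapsto a_{\sigma,Z}$ has Fourier transform $T\mapsto\widehat\phi_\sigma(T)\chi(\theta T)e_{\theta T}$. By Plancherel's theorem,
\[
\int\|a_{\sigma,Z}\|_2^2\,dZ\le\|\phi_\sigma\|_{L^2}^2,\qquad\int\|(I-\Pi)a_{\sigma,Z}\|_2^2\,dZ\le\delta^2\|\phi_\sigma\|_{L^2}^2.
\]
The same bounds hold for $b$, with $\phi'_\sigma$. Now use
\[
\|a\|_2\|b\|_2\le\|\Pi a\|_2\|\Pi b\|_2+\|(I-\Pi)a\|_2\|b\|_2+\|a\|_2\|(I-\Pi)b\|_2.
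\]
By Cauchy--Schwarz in $Z$ and Lemma \ref{lem:young}, the last two terms integrate to at most $2\delta\,2^{C/K}\le6$.

For the first term, let $\kappa$ be the sum of the absolute values of an orthonormal basis of $V$. Then $\|\kappa\|_1\le\dim V$, and $\|\Pi a\|_2\le\int a\kappa\gamma_1$ for every $a\ge0$. By \eqref{eq:part}, the first term integrates to at most $(\dim V)^2$. Thus
\begin{equation}\label{eq:W}
\int\|a_\omega\|_2\|b_\omega\|_2\,d\omega\le W:=(\dim V)^2+6.
\end{equation}

\emph{Step 4: imaginary correlation.} Let $q=1+\eta^2$, and let $\Gamma$ be the finite complex measure with density
\[
(2\pi)^{-N}q^{-N/2}\exp\Big(-\frac{\|X\|^2+\|Y\|^2-2i\eta\ip XY}{2q}\Big).
\]
This is the Gaussian pair with correlation $i\eta$. Its Fourier transform shows that the image of $\Gamma$ under $(X,Y)\mapsto X+Y$ has density $\gamma_{2+2i\eta}$. Beckner's sharp Hausdorff--Young inequality, in its Gaussian form \cite{Beck}, states that
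\[
\Big|\int a(X)b(Y)\,d\Gamma\Big|\le\|a\|_q\|b\|_q.
\]
Integrating \eqref{eq:out} against $\Gamma$ gives $p(s)$, and \eqref{eq:part} justifies exchanging the integrals. Let $t=2(1-1/q)\le2\eta^2$, so that $\|a\|_q\le\|a\|_1^{1-t}\|a\|_2^t$. H\"older's inequality, \eqref{eq:part} and \eqref{eq:W} yield
\[
|p(s)|\le o_{\max}\Big(\int\|a_\omega\|_1\|b_\omega\|_1\,d\omega\Big)^{1-t}W^t\le o_{\max}W^{(\im s)^2/2}.
\]
The dimension bound in \eqref{eq:space} completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:osc}}\label{ap:osc}
Let $\varphi_l=(l!\sqrt{2\pi})^{-1/2}\mathrm{He}_l(x)e^{-x^2/4}$ be the orthonormal Hermite functions. We use the classical identities \cite[Chapter 3]{AGZ}
\begin{gather*}
\varrho=\sum_{l<n}\varphi_l^2=n(\varphi_n^2+\varphi_{n-1}^2)-\sqrt n\,x\,\varphi_n\varphi_{n-1},\qquad\varrho'=-\sqrt n\,\varphi_n\varphi_{n-1},\\
2\varphi_l'=\sqrt l\,\varphi_{l-1}-\sqrt{l+1}\,\varphi_{l+1},\qquad\varphi_n''+(n+\tfrac12-x^2/4)\varphi_n=0.
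\end{gather*}
Since $\sup\varphi_l^2\le\|\varphi_l\|_{L^2}\|\varphi_l'\|_{L^2}\le\sqrt{l+1}$, they imply
\begin{equation}\label{eq:rho}
\sup\big(|\varrho|+|\varrho'|+|\varrho''|\big)=O(n^{3/2}).
\end{equation}
On $[0,\sqrt n]$ we have $\varrho\ge n|\varphi_n\varphi_{n-1}|=\sqrt n\,|\varrho'|$. Hence $\varrho\ge\varrho(0)/e\ge\varphi_0(0)^2/e\ge1/7$ on this interval.

By Sturm comparison, $\varphi_n$ has a zero in every open subinterval of $[0,\sqrt n]$ of length $4/\sqrt n$. So it has at least $25\log n-1$ zeros in $[\sqrt n-\ell,\sqrt n]$. Between consecutive zeros, the ratio $\varphi_{n-1}/\varphi_n=\mathrm{He}_n'/(\sqrt n\,\mathrm{He}_n)$ decreases from $+\infty$ to $-\infty$. Where it equals $\pm1$, we have $\varrho'=\mp\sqrt n\,\varphi_n^2$ and $\varrho\le3n\varphi_n^2$. This gives at least $50\log n-4$ points at which $\varrho'$ alternates in sign and $|\varrho'|\ge1/(21\sqrt n)$.

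Suppose that a polynomial $Q$ is within $n^{-5}$ of $\varrho$ on the stated interval. At each of these points, \eqref{eq:rho} gives
\[
Q(x+n^{-3})-Q(x)=n^{-3}\varrho'(x)+O(n^{-9/2}),
\]
which has the sign of $\varrho'(x)$ for large $n$. The polynomial on the left is therefore nonzero and has at least $50\log n-5$ roots. So $\deg Q>37\log n$. \qed

\subsection{Proof of Lemma \ref{lem:stat}}\label{ap:stat}
\emph{The protocol computes a resolvent entry.} Condition on $\sum_kM_k=M$. Let $\mathcal G=(M/\theta-\zeta I)^{-1}$, so that $\|\mathcal G\|_{\rm op}\le1/\tau$. The conditional Gaussian law satisfies
\begin{equation}\label{eq:moment}
\E\sum_k\|KM_k\|^2\le K\|M\|^2+2K^2N.
\end{equation}
If $\|M\|\le1$, Markov's inequality shows that all servers use \eqref{eq:game}, except with probability $O(n^{-38})$. In that event, \eqref{eq:res} applies with $A=M-\theta\zeta I$ and $v^*=\frac\tau2\mathcal Ge_1$. All singular values of $A$ are at least $\theta\tau$. So a successful run has
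\[
|2\tau^{-1}\im v_1-\im\mathcal G_{11}|\le\frac{8\Lambda\eps}{\theta\tau^2}=16Kn^{52}\sqrt\eps=O(n^{-48}).
\]
The median of $O(\log n)$ runs fails this bound with probability at most $n^{-38}$. Both $|o|$ and $|\mathcal G_{11}|$ are at most $n^{16}$. It follows that, for every $M$,
\[
|P(M)-\im\mathcal G_{11}|\le O(n^{-22})+2n^{16}\|M\|.
\]
Take $M=\theta(\lambda\Xi+H)$ with $H\sim\gamma_s$. Then $\E\|M\|=O(n^2/\lambda)$ and $\lambda\ge n^{50}$. By unitary invariance,
\[
p(s)=\frac1{3n}\E\im\tr\mathcal G+O(n^{-22}).
\]

\emph{The low-rank part drops out.} Almost surely, $\Xi$ has a kernel of dimension $n$. Let $Q_0$ project onto it, let $Q_1=I-Q_0$, and let $H_0$ be the compression of $H$ to the kernel. Given $\Xi$, the matrix $H_0$ is Hermitian $n\times n$ with density $\gamma_s$. Let $\xi$ be the least nonzero eigenvalue of $\Xi$. From $(\lambda\Xi+H-\zeta I)\mathcal G=I$ we get
\[
\|Q_1\mathcal G\|_{\rm op}\le\beta:=\frac{1+\|H-\zeta I\|_{\rm op}/\tau}{\lambda\xi},\qquad(H_0-\zeta I)Q_0\mathcal GQ_0=Q_0-Q_0HQ_1\mathcal GQ_0.
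\]
Therefore
\[
\frac1{3n}\big|\tr\mathcal G-\tr(H_0-\zeta I)^{-1}\big|\le\beta\big(1+\|H\|_{\rm op}/\tau\big).
\]
Write $\Xi=GG^\dagger$, with $G$ a $3n\times2n$ standard complex Gaussian matrix. The inverse Wishart mean $\E(G^\dagger G)^{-1}=I/n$ gives $\E\,\xi^{-1}\le2$. So the last display has expectation $O(n^2/(\lambda\tau^2))=O(n^{-16})$.

\emph{The resolvent gives the density.} We have
\[
\E\im\tr(H_0-\zeta I)^{-1}=\int\frac{\tau}{(y-3\sqrt n)^2+\tau^2}\,s^{-1/2}\varrho(y/\sqrt s)\,dy.
\]
The kernel has mass $\pi$, of which $O(\sqrt\tau)$ lies farther than $\sqrt\tau$ from $3\sqrt n$. By \eqref{eq:rho}, the integral equals $\pi s^{-1/2}\varrho(3\sqrt{n/s})+O(n^{3/2}\sqrt\tau)$. Combining the three estimates proves the lemma. \qed

\subsection{Proof of the First Term in Theorem \ref{thm:lower}}\label{ap:simple}
Take vector inputs $M_k\in\R^N$ with $N=\lfloor d/2\rfloor$, and set $\Lambda=5K\sqrt d$. Server $k$ uses the payoff $\ip w{v-KM_k}/\Lambda$ if $\|KM_k\|\le4K\sqrt d$, and zero otherwise.

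Condition on $\sum_kM_k=M$ with $\|M\|\le1/2$. By \eqref{eq:moment}, some server exceeds the threshold with probability at most $1/8$. By \eqref{eq:res}, the solver therefore returns $\|v-M\|\le4\Lambda\eps$ with probability at least $1/2$.

The ball of radius $1/2$ contains a set $\mathcal M$ of at least $(16\Lambda\eps)^{-N}$ points at mutual distance greater than $8\Lambda\eps$. For fixed coins, each transcript succeeds for at most one of them. Sum the success probabilities over $\mathcal M$. Using \eqref{eq:cond}, the bound $\phi_\sigma*\phi'_\sigma\le\|\phi_\sigma\|_{L^2}\|\phi'_\sigma\|_{L^2}$ and Lemma \ref{lem:young}, we obtain
\[
|\mathcal M|/2\le e^{1/16}\,2^{C/K}.
\]
Since $16\Lambda\le\eps^{-1/2}$, this gives $C=\Omega(KdL)$. \qed

\end{document}
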